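# OPTIMALITY CONDITIONS FOR QUADRATIC DC PROGRAMS ON THE POSITIVE SEMI-DEFINITE CONE NEED ORDER $2^{\Theta(n^2)}$ IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract** For DC (difference of convex) programs with a polyhedral subtracted function, Dinh, Mordukhovich and Nghia characterized local optimality by a first-order condition under a closedness qualification condition. We determine what is needed when the square of one affine function is subtracted instead. In our programs the remaining part of the objective is a strongly convex quadratic function, and the only constraint is that an $n\times n$ matrix variable be positive semi-definite. For $n\ge16$ we construct a Karush–Kuhn–Tucker (KKT) point with a unique, strictly complementary multiplier that is stationary of order $2^{\lfloor n/16\rfloor^2}$ but is not a local minimizer. Stationarity of order $2^{O(n^2)}$ always implies local optimality, whereas order two is enough on polyhedra. The largest number of strict local minimizers is also $2^{\Theta(n^2)}$. For rational data, deciding local optimality of a strictly complementary KKT point is polynomial-time equivalent to PosSLP, the sign problem for integer arithmetic circuits. With two subtracted squares this problem is coNP-hard, and under the exponential time hypothesis it cannot be solved in time $2^{o(n^2)}$ times a polynomial in the input size.

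**Keywords** Differences of convex functions · Semi-definite constraints · Higher-order optimality conditions · Łojasiewicz exponent · Strict complementarity · Computational complexity

**Mathematics Subject Classification (2020)** 90C26 · 90C22 · 90C46 · 90C60

## 1 Introduction

We study *quadratic DC programs on the positive semi-definite cone*:

$$\begin{cases}\text{minimize }\ f(X):=\vartheta(X)-\theta(X)\ \text{ subject to}\\ X\in S_n,\quad X\succeq0,\end{cases}\tag{1.1}$$

where $S_n$ is the space of real symmetric $n\times n$ matrices, $\vartheta$ is a *strongly convex quadratic* function, and $\theta=\ell_1^2+\dots+\ell_r^2$ with affine $\ell_i\colon S_n\to\mathbb R$. These assumptions are in force unless stated otherwise. We call (1.1) a *program with $r$ squares*, and our main interest is in $r=1$.

Dinh, Mordukhovich and Nghia [7] developed optimality conditions for constrained DC programs under a *closedness qualification condition* (CQC). When the "minus" function $\theta$ is polyhedral, their first-order condition is necessary and sufficient for local optimality [7, Theorem 7.2]. For semi-definite constraints and general $\theta$, they obtain a necessary condition for local optimality and a characterization of global optimality by $\varepsilon$-subgradients [7, Theorem 8.1]. Their Example 8.3 illustrates the latter with a minus function that is a single square. We ask how far the local characterization extends to such functions. First-order information is clearly insufficient, but a condition of some moderate order might be expected to work.

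This is so for *polyhedral constraints*, where local minimizers of every quadratic function are characterized by second-order conditions [5, 13]. Those conditions are hard to check in general [14]. With one negative eigenvalue they reduce to two convex programs [6], and a local minimizer can be found in polynomial time [22], although global minimization is NP-hard [15]. For semi-definite constraints, the second-order theory [17] characterizes quadratic growth under regularity assumptions but does not decide the degenerate case.

We show that for (1.1) with one square, the least order of stationarity that guarantees local optimality satisfies

$$2^{\lfloor n/16\rfloor^2}\ <\ \text{required order}\ \le\ 2^{O(n^2)}\qquad(n\ge16).$$

The exponent $n^2$ is therefore exact, although we do not determine the constant in front of it. Stronger constraint qualifications cannot help. The constraint map in (1.1) is the identity, the multiplier in our example is unique and strictly complementary, and the Hessian of $\vartheta$ has condition number below $128$. The same construction gives $2^{\Omega(n^2)}$ isolated global minimizers. It also shows how hard it is to test strictly complementary KKT points for local optimality when there are one or two squares.

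The closest earlier examples are chains of repeated squarings. These include Khachiyan's large solutions (see [16]), Sturm's error bound example [20], and the polynomials with large Łojasiewicz exponent discussed by Kollár [12]. Written as matrix inequalities, such chains spend at least one row on each squaring, so they give only $2^{O(n)}$. They also rely on specially chosen constraints, which are unavailable in (1.1). The algebraic degree of semi-definite programming can be $2^{\Omega(n^2)}$ [9], but this degree counts complex solutions and does not bound our real quantities from below.

Our construction has two ingredients. The first is a complementary pair of matrices that computes a matrix square exactly and leaves the objective strongly convex in all variables except the input. The second is a layout that performs $\Omega(n^2)$ successive multiplications, to leading order, within one matrix square. It adapts the pattern of Strassen's degeneration of the matrix multiplication tensor [19]. The upper bounds on order, number of minimizers and running time are standard applications of real algebraic geometry.

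Section 2 collects definitions and quoted facts, and Section 3 contains the construction. Section 4 treats the order of optimality conditions, Section 5 the number of minimizers, and Section 6 the complexity of testing local optimality.

Throughout, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|$ the Frobenius norm, and $|\cdot|$ the Euclidean norm of a vector. The letter $c$ denotes positive constants that may depend on the program and may change from line to line.

## 2 Basic Definitions and Preliminaries

Let $S_n^+$ be the positive semi-definite cone. The *quadratic part* $g^{(2)}$ of a quadratic function $g$ is defined by

$$g(X+H)=g(X)+\langle\nabla g(X),H\rangle+g^{(2)}(H).$$

For convex $g$ and $\varepsilon\ge0$, the set $\partial_\varepsilon g(\bar X)$ consists of all $X^*$ such that $\langle X^*,X-\bar X\rangle\le g(X)-g(\bar X)+\varepsilon$ for every $X$.

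Program (1.1) belongs to the class studied in [7, Section 8]. The cone in the Farkas–Minkowski condition of that paper is here $(-S_n^+)\times\mathbb R_+$, which is closed. Hence the CQC holds by [7, Proposition 4.1]. By [7, Theorem 8.1], a feasible $\bar X$ is a global minimizer if and only if for all $\varepsilon\ge0$ and $X^*\in\partial_\varepsilon\theta(\bar X)$ there are $Z\succeq0$ and $\varepsilon_1\ge0$ with

$$X^*+Z\in\partial_{\varepsilon_1}\vartheta(\bar X),\qquad\varepsilon_1+\langle Z,\bar X\rangle\le\varepsilon.\tag{2.1}$$

Every local minimizer is a *KKT point*, that is, a feasible point satisfying

$$Z:=\nabla f(\bar X)\succeq0,\qquad\langle Z,\bar X\rangle=0.\tag{2.2}$$

We call a KKT point *regular* if it is strictly complementary. This means $\bar X+Z\succ0$ or, equivalently, $\operatorname{rank}\bar X+\operatorname{rank}Z=n$.

The following notions do not depend on any particular formalism of higher-order derivatives; cf. [2].

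**Definition 2.1 (stationarity and growth of order $k$).** *Let $f$ be minimized over a subset $\Xi$ of a Euclidean space. A point $\bar x\in\Xi$ is* STATIONARY OF ORDER $k$ *if*

$$f(x)\ge f(\bar x)-o(|x-\bar x|^k)\quad\text{as }x\to\bar x,\ x\in\Xi.$$

*It has* GROWTH OF ORDER $k$ *if $f(x)\ge f(\bar x)+c|x-\bar x|^k$ for all $x\in\Xi$ near $\bar x$.*

Stationarity of every order is necessary for local optimality, and growth of any order is sufficient. In (1.1), stationarity of order one is exactly (2.2).

We use two facts from [4, Theorems 14.16 and 14.14]. Both concern formulas built from polynomials of degree at most $6$.

**(F1)** There is an absolute integer constant $\kappa$ with the following property. Every formula with two free variables and one block of $k\ge1$ existentially quantified variables is equivalent to a quantifier-free formula whose polynomials have degree at most $2^{\kappa k}$.

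**(F2)** A sentence with quantifiers $\exists t\in\mathbb R\ \forall y\in\mathbb R^k$ and a bounded number of rational polynomials can be decided in time $2^{O(k)}$ times a polynomial in the input size.

The next lemma is the usual derivation of an effective Łojasiewicz inequality; cf. [18].

**Lemma 2.2 (order of value functions).** *Let $\Omega\subset\mathbb R\times\mathbb R^k$ be defined by finitely many polynomial equations and inequalities of degree at most $6$, and let $\varphi$ be a polynomial of degree at most $6$. Suppose that*

$$v(t):=\min\{\varphi(t,y)\mid(t,y)\in\Omega\}$$

*exists and is nonzero for all small $t>0$, and that $v(t)\to0$ as $t\downarrow0$. Then $|v(t)|\ge ct^d$ for all small $t>0$, where $d=2^{\kappa k}$.*

**Proof.** By (F1), the set $\{(t,v)\mid\exists y:\ (t,y)\in\Omega,\ \varphi(t,y)\le v\}$ is described by the signs of finitely many nonzero polynomials $R_i$ of degree at most $d$. Each $(t,v(t))$ is a boundary point of this set, so it is a zero of some $R_i$. Since $v(t)\ne0$, this remains true after dividing each $R_i$ by the largest possible power of $v$. We may thus assume $R_i(\cdot,0)\not\equiv0$ for all $i$. For small $t>0$ and the corresponding index $i$,

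$$c_1t^d\le|R_i(t,0)|=|R_i(t,0)-R_i(t,v(t))|\le c_2|v(t)|,$$

where $c_1,c_2>0$ do not depend on $t$. △

## 3 Quadratic Recursions as DC Programs

In this section we encode a composition of about $n^2$ quadratic maps in a program of type (1.1). For $E,F,G\in S_N$ write

$$[E,F,G]:=\begin{pmatrix}E+F&G\\G&E-F\end{pmatrix}\in S_{2N}.$$

Then $\langle[E,F,G],[E',F',G']\rangle=2\big(\langle E,E'\rangle+\langle F,F'\rangle+\langle G,G'\rangle\big)$. Given $C,D,W,Y\in S_N$, define

$$\begin{aligned}P&:=[\,C+2Y,\ \ 2D-W+I,\ \ 2W+D\,],\\ Q&:=[\,C-2Y,\ \ 2D+W-I,\ \ 2W-D\,].\end{aligned}\tag{3.1}$$

**Lemma 3.1 (complementary pair for the matrix square).** *Let $\|Y\|<1/3$, $W=Y^2$, $C=(I-Y^2)^{1/2}$ and $D=CY$. Then $P\succeq0$, $Q\succeq0$, $PQ=0$ and $P+Q\succ0$.*

**Proof.** Diagonalizing $Y$ splits $P$ and $Q$ simultaneously into $2\times2$ blocks, one for each eigenvalue $y$ of $Y$. With $x:=\sqrt{1-y^2}$, these blocks are

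$$(x+2y)(I+R)\quad\text{and}\quad(x-2y)(I-R),\qquad\text{where }R:=\begin{pmatrix}x&y\\y&-x\end{pmatrix}.$$

Since $R^2=I$, the matrices $(I\pm R)/2$ are complementary orthogonal projections. Also $x\pm2y>0$, because $|y|<1/3$. △

Now let $L\colon S_N\to S_N$ and $B\colon\mathbb R^r\to S_N$ be linear maps such that

$$\|LW\|\le\tfrac12\|W\|,\qquad\|B\xi\|=2|\xi|,\qquad\langle LW,B\xi\rangle=0\quad\text{for all }W,\xi.\tag{3.2}$$

By the implicit function theorem, the equation

$$W=(LW+B\xi)^2\tag{3.3}$$

has an analytic solution $W_\xi$ near $\xi=0$ with $W_0=0$.

**Proposition 3.2 (matrix quadratic equations as zero sets).** *Assume* (3.2) *and let $n\ge4N$. Then there are a quadratic function $\Phi$ on $S_n$, affine maps $\hat\xi\colon S_n\to\mathbb R^r$ and $\widehat W\colon S_n\to S_N$, and an analytic map $\xi\mapsto X_\xi\in S_n^+$ on an open neighborhood $U$ of $0$ with the following properties:*

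(i) *The maps $\hat\xi$ and $\widehat W$ are nonexpansive, $\hat\xi(X_\xi)=\xi$, and $\widehat W(X_\xi)=W_\xi$.*

(ii) *The quadratic part of $\Phi+25|\hat\xi|^2$ lies between $\frac1{32}\|H\|^2$ and $\frac{15}4\|H\|^2$.*

(iii) *We have $\Phi\ge0$ on $S_n^+$, and each $X_\xi$ is a zero and a regular KKT point of $\Phi$.*

(iv) *If $X\succeq0$ and $\xi=\hat\xi(X)\in U$, then $\Phi(X)\ge\frac1{32}\|X-X_\xi\|^2$.*

*For rational $L$ and $B$, the maps $\Phi,\hat\xi,\widehat W$ are rational and can be computed in time polynomial in $n$ and the size of $L,B$.*

**Proof.** Let $\mathcal A\subset S_n$ be the affine subspace of all matrices $\operatorname{diag}(P,Q,I_{n-4N})$, where $P,Q$ are given by (3.1) with arbitrary $(C,D,W,\xi)$ and $Y:=LW+B\xi$. Denote by $X',X''$ the first two diagonal $2N\times2N$ blocks of $X\in S_n$, and put

$$\Gamma(X):=\tfrac12\langle X',X''\rangle,\qquad\Phi(X):=\Gamma(X)+3\operatorname{dist}^2(X,\mathcal A).$$

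The quadratic form $\Gamma$ is nonnegative on $S_n^+$ and satisfies $|\Gamma(X)|\le\frac14\|X\|^2$.

The subspace $V$ parallel to $\mathcal A$ is obtained by replacing all identity matrices in the parametrization by zero. For $H\in V$ with parameters $(C,D,W,\xi)$, formula (3.1) gives

$$\begin{aligned}\Gamma(H)&=\|C\|^2+3\|D\|^2+3\|W\|^2-4\|Y\|^2,\\ \|H\|^2&=4\|C\|^2+20\|D\|^2+20\|W\|^2+16\|Y\|^2.\end{aligned}\tag{3.4}$$

By (3.2) we have $4|\xi|^2\le\|Y\|^2\le\frac14\|W\|^2+4|\xi|^2$. Hence the parametrization is injective, $\|W\|\le\|H\|$, and $|\xi|\le\|H\|/8$.

Let $\hat\xi(X)$ and $\widehat W(X)$ be the parameters $\xi$ and $W$ of the orthogonal projection of $X$ onto $\mathcal A$. This projection is found by rational linear algebra, which gives the assertion on computability. For small $\xi$, set $Y_\xi:=LW_\xi+B\xi$ and let $X_\xi\in\mathcal A$ have the parameters

$$C=(I-Y_\xi^2)^{1/2},\qquad D=CY_\xi,\qquad W=W_\xi=Y_\xi^2,\qquad\xi.$$

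Then (i) holds. By Lemma 3.1 we have $X_\xi\succeq0$ and $\Phi(X_\xi)=0$. The same lemma shows that $\nabla\Phi(X_\xi)=\frac12\operatorname{diag}(Q,P,0)$ is positive semi-definite and strictly complementary to $X_\xi$. This proves (iii).

To prove (ii), observe first that for $H\in V$ we have

$$\Gamma(H)+25|\xi|^2\ge\|C\|^2+3\|D\|^2+2\|W\|^2+9|\xi|^2\ge\tfrac1{16}\|H\|^2,$$

because $\|H\|^2\le4\|C\|^2+20\|D\|^2+24\|W\|^2+64|\xi|^2$. Write a general $H$ as $H_1+H_2$ with $H_1\in V$ and $H_2\perp V$. The quadratic part in (ii) is then at least

$$\tfrac1{16}\|H_1\|^2-\tfrac12\|H_1\|\|H_2\|+\big(3-\tfrac14\big)\|H_2\|^2\ge\tfrac1{32}\|H_1\|^2+\tfrac34\|H_2\|^2.$$

It is at most $\big(\frac14+3+\frac{25}{64}\big)\|H\|^2$, and (ii) follows.

Finally, let $X$ be as in (iv) and put $H:=X-X_\xi$. The linear part of $\hat\xi$ vanishes at $H$, so $\Phi^{(2)}(H)\ge\frac1{32}\|H\|^2$ by (ii). Since $\Phi(X_\xi)=0$ and $\langle\nabla\Phi(X_\xi),H\rangle\ge0$, we obtain (iv). △

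We next choose $L$ and $B$. Let $1\le r\le s$ and $1\le M\le p^2$. For homogeneous quadratic maps $q_1,\dots,q_M\colon\mathbb R^s\to\mathbb R^s$ with rational coefficients, put

$$T(\xi):=(q_M\circ\dots\circ q_1)(\xi,0),\qquad\xi\in\mathbb R^r.\tag{3.5}$$

This map is homogeneous of degree $2^M$.

**Lemma 3.3 (packing a recursion into one matrix square).** *Let $N=2sp+2p-1$. One can compute in polynomial time rational maps $L,B$ satisfying* (3.2) *and a nonexpansive rational linear map $\Lambda\colon S_N\to\mathbb R^s$ such that, for some $\lambda>0$,*

$$u(\xi):=\Lambda W_\xi=\lambda T(\xi)+O\big(|\xi|^{2^M+1}\big)\quad\text{as }\xi\to0.\tag{3.6}$$

**Proof.** Write $q_\gamma(u)=A_\gamma(uu^\top)$ with linear maps $A_\gamma\colon\mathbb R^{s\times s}\to\mathbb R^s$. Multiplying the $q_\gamma$ by positive rationals changes $T$ only by a positive factor. We may therefore assume that each $A_\gamma$ has operator norm at most $1/3$, and prove (3.6) with $\lambda=1$.

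Divide the $N$ indices into groups $I_0,\dots,I_{p-1},J_0,\dots,J_{p-1}$ of size $s$ and single indices $e_d$ with $|d|<p$. Identify each $\gamma\in\{0,\dots,M-1\}$ with the *cell* $(i,j)$ given by $\gamma=pi+j$ and $0\le i,j<p$.

For $u_0,\dots,u_{M-1}\in\mathbb R^s$, define $Y(u_0,\dots,u_{M-1})\in S_N$ as follows. For each cell $\gamma=(i,j)$, put $u_\gamma$ in column $e_{i-j}$ twice, in rows $I_i$ and in rows $J_j$. Fill in the transposed positions, and set all other entries to zero. Different cells use different positions, so

$$\|Y(u_0,\dots,u_{M-1})\|^2=4\sum_\gamma|u_\gamma|^2.$$

For $W\in S_N$ and $\gamma=(i,j)$, let $W_{[\gamma]}$ be the $I_i\times J_j$ block of $W$. Define

$$u_0:=(\xi,0),\qquad u_{\gamma+1}:=A_{\gamma+1}W_{[\gamma]}\quad(0\le\gamma<M),$$

$$B\xi:=Y(u_0,0,\dots,0),\qquad LW:=Y(0,u_1,\dots,u_{M-1}),\qquad\Lambda W:=u_M.$$

Since $\sum_\gamma\|W_{[\gamma]}\|^2\le\frac12\|W\|^2$, we have $\|LW\|^2\le\frac29\|W\|^2$. Thus (3.2) holds and $\Lambda$ is nonexpansive.

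Now take $W=W_\xi$, so that $W=Y(u_0,\dots,u_{M-1})^2$, and fix $\gamma=(i,j)$. In rows $I_i$, column $e_{i-j+d}$ contains the vector of the cell $(i,j-d)$. In rows $J_j$, it contains the vector of the cell $(i+d,j)$. Therefore

$$W_{[\gamma]}=u_\gamma u_\gamma^\top+\sum_{d\ne0}u_{\gamma-d}\,u_{\gamma+pd}^\top,\tag{3.7}$$

where the sum runs over those $d$ for which both cells exist. *Each term of this sum has a factor whose index exceeds $\gamma$.*

Put $\mu_\gamma:=\max\{|u_\alpha|:\gamma\le\alpha\le M\}$. Since $\mu_0=O(|\xi|)$, formula (3.7) yields

$$|u_{\gamma+1}-q_{\gamma+1}(u_\gamma)|\le c|\xi|\,\mu_{\gamma+1}.\tag{3.8}$$

Applying (3.8) to all indices from $\gamma$ to $M-1$, we get $\mu_{\gamma+1}\le\mu_\gamma^2+c|\xi|\mu_{\gamma+1}$. Hence $\mu_{\gamma+1}\le2\mu_\gamma^2$ for small $\xi$, and so $\mu_\gamma=O(|\xi|^{2^\gamma})$. The right-hand side of (3.8) is therefore $O(|\xi|^{2^{\gamma+1}+1})$. Induction on $\gamma$ now gives

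$$u_\gamma=(q_\gamma\circ\dots\circ q_1)(\xi,0)+O\big(|\xi|^{2^\gamma+1}\big),$$

and the case $\gamma=M$ is (3.6). △

All the lower bounds of the paper come from the next theorem.

**Theorem 3.4 (realization of quadratic recursions).** *Let $T$ be as in* (3.5)*, let $\omega$ be a rational quadratic form on $\mathbb R^s$ with $|\omega(u)|\le|u|^2$, and let $n\ge8(s+1)p$. With the notation of Proposition* 3.2 *and Lemma* 3.3*, put*

$$f:=2^{10}\Phi+\omega\circ\Lambda\circ\widehat W,\qquad\theta:=|160\,\hat\xi|^2,\qquad\vartheta:=f+\theta,\qquad\bar X:=X_0.\tag{3.9}$$

*These data are rational and computable in time polynomial in $n$ and the size of $q_1,\dots,q_M,\omega$. Moreover:*

(i) *They define a program* (1.1) *with $r$ squares, and the Hessian of $\vartheta$ has condition number below $128$.*

(ii) *The point $\bar X$ is a regular KKT point, and $f(\bar X)=\theta(\bar X)=0$.*

(iii) *We have $f(X_\xi)=\omega(u(\xi))$ for $\xi\in U$.*

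(iv) *If $X\succeq0$ and $\xi=\hat\xi(X)\in U$, then*

$$f(X)\ge\|X-X_\xi\|^2+\omega(u(\xi))-\tfrac1{16}|u(\xi)|^2.$$

**Proof.** The map $\hat u:=\Lambda\circ\widehat W$ is affine and nonexpansive, and $\hat u(X_\xi)=u(\xi)$. Since $160^2=25\cdot2^{10}$, Proposition 3.2(ii) gives

$$31\|H\|^2\le\vartheta^{(2)}(H)\le3841\|H\|^2,$$

which proves (i). As $\hat u(\bar X)=0$, we have $\nabla f(\bar X)=2^{10}\nabla\Phi(\bar X)$. Thus (ii) and (iii) follow from Proposition 3.2(iii).

For (iv), put $\delta:=\|X-X_\xi\|$ and $u:=u(\xi)$. Then

$$\omega(\hat u(X))\ge\omega(u)-2|u|\delta-\delta^2\ge\omega(u)-\tfrac1{16}|u|^2-17\delta^2.$$

It remains to add the inequality $2^{10}\Phi(X)\ge32\delta^2$ from Proposition 3.2(iv). △

**Corollary 3.5 (local optimality of the base point).** *In the setting of Theorem* 3.4 *the following hold:*

(i) *If $\omega(T(\xi))<0$ for some $\xi$, then $\bar X$ is not a local minimizer.*

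(ii) *If $\omega(T(\xi))>\frac1{16}|T(\xi)|^2$ for all $\xi\ne0$, then $\bar X$ is a strict local minimizer.*

**Proof.** Put $\nu:=2^{M+1}$. In case (i), formula (3.6) and Theorem 3.4(iii) give

$$f(X_{t\xi})=\lambda^2t^\nu\omega(T(\xi))+O(t^{\nu+1})<0$$

for small $t>0$. In case (ii), homogeneity, compactness of the unit sphere and (3.6) give $\omega(u(\xi))-\frac1{16}|u(\xi)|^2\ge c|\xi|^\nu$ for small $\xi$. By Theorem 3.4(iv), $f$ is then positive at all feasible $X\ne\bar X$ near $\bar X$. △

## 4 Order of Optimality Conditions

We begin with the main lower bound. It applies both to necessary and to sufficient conditions.

**Theorem 4.1 (lower bound on the order for one square).** *Let $n\ge16$ and $\nu:=2^{\lfloor n/16\rfloor^2+1}$. Each of the following occurs at a regular KKT point $\bar X$ of some program* (1.1) *with one square, rational data, and a Hessian of $\vartheta$ with condition number below $128$:*

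(i) *The point $\bar X$ is not a local minimizer, although*

$$f(X)\ge f(\bar X)-c\|X-\bar X\|^\nu\quad\text{for all }X\succeq0.\tag{4.1}$$

*In particular, $\bar X$ is stationary of every order $k<\nu$.*

(ii) *The point $\bar X$ is a global and strict local minimizer, but it has no growth of any order $k<\nu$.*

**Proof.** Apply Theorem 3.4 with $r=s=1$, $p=\lfloor n/16\rfloor$, $M=p^2$ and $q_\gamma(u)=u^2$. Then $T(\xi)^2=\xi^\nu$.

For (i), take $\omega(u)=-u^2$. By Corollary 3.5(i), $\bar X$ is not a local minimizer. Theorem 3.4(iv), formula (3.6) and the bound $|\hat\xi(X)|\le\|X-\bar X\|$ give (4.1) near $\bar X$. Since $f$ is quadratic and $\nu\ge2$, inequality (4.1) extends to the whole cone after increasing $c$.

For (ii), take $\omega(u)=u^2$. Then $f\ge0$ on $S_n^+$ by (3.9), and $\bar X$ is a strict local minimizer by Corollary 3.5(ii). On the other hand, $f(X_\xi)=O(|\xi|^\nu)$, while $\|X_\xi-\bar X\|\ge|\xi|$. △

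The matching upper bound holds for every quadratic objective and for general linear matrix inequalities.

**Theorem 4.2 (upper bound on the order).** *Let an arbitrary quadratic function $f$ be minimized over*

$$\Xi=\Big\{x\in\mathbb R^m\ \Big|\ F(x):=F_0+\sum_{i=1}^mx_iF_i\succeq0\Big\},$$

*where $F_0,\dots,F_m\in S_n$ and $F_1,\dots,F_m$ are linearly independent. Put $d:=2^{2\kappa n^2}$. Then $\bar x\in\Xi$ is a local minimizer if and only if it is stationary of order $d$. It is a strict local minimizer if and only if it has growth of order $d$.*

**Proof.** The constraint means that $F(x)=Y^2$ for some $Y\in S_n$. The pair $(x,Y)$ has at most $n(n+1)\le2n^2$ coordinates. If $\bar x$ is not a local minimizer, then

$$v(t):=\min\{f(x)-f(\bar x)\mid F(x)=Y^2,\ |x-\bar x|^2\le t^2\}$$

is negative for every $t>0$. By Lemma 2.2, the corresponding minimizers $x_t\ne\bar x$ satisfy

$$f(x_t)-f(\bar x)\le-ct^d\le-c|x_t-\bar x|^d$$

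for small $t$. Thus $\bar x$ is not stationary of order $d$.

Suppose next that $\bar x$ is a strict local minimizer and $\Xi\ne\{\bar x\}$. Replace the inequality in the definition of $v$ by $|x-\bar x|^2=t^2$. Since $\Xi$ is convex, the new function $v$ is defined and positive for small $t>0$, and Lemma 2.2 gives growth of order $d$. The remaining implications are immediate. △

The lower bound also limits any relaxation of the global criterion (2.1).

**Corollary 4.3 (sensitivity of the global optimality condition).** *For the program constructed in Theorem* 4.1(i) *there is $c>0$ with the following property. For all $\varepsilon\ge0$ and $X^*\in\partial_\varepsilon\theta(\bar X)$ there are $Z\succeq0$ and $\varepsilon_1\ge0$ such that*

$$X^*+Z\in\partial_{\varepsilon_1}\vartheta(\bar X),\qquad\varepsilon_1+\langle Z,\bar X\rangle\le\varepsilon+c\,\varepsilon^{\nu/2}.$$

*Thus* (2.1)*, relaxed by an error of order $\varepsilon^{2^{\lfloor n/16\rfloor^2}}$, does not imply even local optimality.*

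**Proof.** Here $\theta=\ell^2$ and $\ell(\bar X)=\vartheta(\bar X)=0$. Hence $X^*=2t\nabla\ell$ for some $t$ with $t^2\le\varepsilon$. Let $\widetilde X$ minimize $\vartheta-2t\ell$ over $S_n^+$. Then $Z:=\nabla\vartheta(\widetilde X)-X^*$ satisfies $Z\succeq0$ and $\langle Z,\widetilde X\rangle=0$. By convexity, $X^*+Z\in\partial_{\varepsilon_1}\vartheta(\bar X)$ for

$$\varepsilon_1:=\vartheta(\bar X)-\vartheta(\widetilde X)-\langle X^*+Z,\bar X-\widetilde X\rangle\ge0.$$

Using (4.1), we obtain

$$\varepsilon_1+\langle Z,\bar X\rangle=2t\ell(\widetilde X)-\ell(\widetilde X)^2-f(\widetilde X)\le t^2+c\|\widetilde X-\bar X\|^\nu.$$

Since $\nabla\vartheta(\bar X)=\nabla f(\bar X)$ satisfies (2.2), we also have

$$\vartheta^{(2)}(\widetilde X-\bar X)\le\vartheta(\widetilde X)\le2t\ell(\widetilde X).$$

This gives $\|\widetilde X-\bar X\|\le c|t|\le c\sqrt\varepsilon$ and completes the proof. △

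## 5 Number of Minimizers

Suppose that $\theta$ is a maximum of $k$ affine functions, as in [7, Section 7], and that $\vartheta$ is strongly convex. Each local minimizer then solves one of $k$ strongly convex programs, so there are at most $k$ local minimizers. For one square the answer is as follows.

**Theorem 5.1 (number of minimizers for one square).** *Every quadratic function has at most $3^{n(n+1)/2}$ strict local minimizers on $S_n^+$. For each $n\ge24$ there is a program* (1.1) *with one square and rational data that has at least $2^{\lfloor n/24\rfloor^2}$ isolated global minimizers.*

**Proof.** For the upper bound, consider the polynomial $g(Y):=f(Y^2)$ on $S_n$, whose degree is at most $4$. Let $\bar X$ be a strict local minimizer of $f$. The eigenvalues of symmetric square roots of $\bar X$ lie in a fixed finite set. Hence a symmetric square root close to $\bar X^{1/2}$ is positive semi-definite, and so equals $\bar X^{1/2}$. It follows that $\bar X^{1/2}$ is a strict local minimizer of $g$.

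Take finitely many strict local minimizers of $g$. Surround them by disjoint balls on whose boundaries $g$ exceeds its value at the center. By Sard's theorem, $\nabla g$ has arbitrarily small regular values $E$. For such $E$, the function $g-\langle E,\cdot\rangle$ has a nondegenerate critical point in each ball. Bézout's theorem bounds the number of these points by $3^{n(n+1)/2}$.

For the lower bound, apply Theorem 3.4 with $r=s=2$, $p=\lfloor n/24\rfloor$, $M=p^2$ and

$$q_\gamma(u_1,u_2)=(u_1^2,\ 2u_2^2-u_1^2),\qquad\omega(u_1,u_2)=u_2^2.$$

The second component of $T(\rho,\rho t)$ is $\rho^{2^M}$ times the Chebyshev polynomial of degree $2^M$ in $t$. This polynomial takes the values $\pm1$ alternately at the points $\cos(j\pi/2^M)$, $0\le j\le2^M$.

Fix a sufficiently small rational $\rho>0$, and let $h(t)$ be the second component of $u(\rho,\rho t)$. The function $h$ is analytic near $[-1,1]$. By (3.6) it alternates in sign at the same points, so it has at least $2^M$ isolated zeros in $(-1,1)$.

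Now put $\widetilde f:=f+160^2(\hat\xi_1-\rho)^2$. This function differs from $\vartheta-(160\,\hat\xi_2)^2$ by an affine function, so it defines a program with one square. By (3.9) it is nonnegative on $S_n^+$. By Proposition 3.2(iv), its feasible zeros with $|\hat\xi_2(X)|<\rho$ are exactly the points $X_{(\rho,\rho t)}$ with $|t|<1$ and $h(t)=0$. These are distinct isolated global minimizers. △

## 6 Complexity of Testing Local Optimality

Let $\mathrm{LOC}_r$ be the following problem. Given a rational program (1.1) with $r$ squares and a rational regular KKT point $\bar X$, decide whether $\bar X$ is a local minimizer. The analogous problem on the nonnegative orthant is solvable in polynomial time for every $r$. Indeed, by [5, 13] it amounts to testing one principal submatrix of the Hessian for positive semi-definiteness.

A *straight-line program* is a sequence $z_1=1,z_2,\dots,z_k$ in which each later term is the sum, difference or product of two earlier terms. The problem PosSLP asks whether $z_k>0$. It was introduced in [1] to capture polynomial-time computation with exact arithmetic. Tarasov and Vyalyi [21] reduced it to semi-definite feasibility. For $\mathrm{LOC}_1$ we obtain reductions in both directions.

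The proof uses two known devices. One is the scaled Newton iteration for the sign function [10, Chapter 5]; see [8] for gap amplification in PosSLP reductions. The other is the use of Newton's method to obtain small circuits for algebraic series; cf. [3].

**Theorem 6.1 (one square).** *PosSLP has a polynomial-time many-one reduction to $\mathrm{LOC}_1$. Conversely, $\mathrm{LOC}_1$ can be solved in polynomial time with two queries to PosSLP.*

**Proof.** *Reduction from PosSLP.* Let a straight-line program of length $k$ compute $z$, and put $\beta_j:=2^{2^j}$. The pair $(a,b):=(2z-1,1)$ satisfies $1\le|a/b|\le\beta_k^2$. For $j=k,k-1,\dots,0$, replace $(a,b)$ by

$$(a^2+b^2,\ 2\beta_jab).$$

This changes the ratio $t=a/b$ into $(t+1/t)/(2\beta_j)$. It preserves the sign and takes absolute values in $[\beta_j^{-2},\beta_j^2]$ into $[\beta_j^{-1},\beta_j]$. The final pair therefore satisfies $\frac12\le|a/b|\le2$. Consequently

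$$|ab|\ge\tfrac25(a^2+b^2)>0,\qquad ab>0\iff z>0.$$

Both $a$ and $b$ occur in a straight-line program $z_1,\dots,z_s$ of length $s=O(k)$.

For $1\le\gamma<s$, let $q_\gamma\colon\mathbb R^s\to\mathbb R^s$ multiply every coordinate of $u$ by $u_1$, except coordinate $\gamma+1$. That coordinate becomes $u_iu_j$ if $z_{\gamma+1}=z_iz_j$, and $u_1(u_i\pm u_j)$ if $z_{\gamma+1}=z_i\pm z_j$. The composition of these maps takes $(\xi,0,\dots,0)$ to $\xi^{2^{s-1}}(z_1,\dots,z_s)$. Finally, let $q_s(u):=(u_1u_i,u_1u_j,0,\dots,0)$, where $z_i=a$ and $z_j=b$. Then

$$T(\xi)=\xi^{2^s}(a,b,0,\dots,0).$$

Apply Theorem 3.4 with $r=1$, $M=s$, $p=\lceil\sqrt s\,\rceil$, $n=8(s+1)p$ and $\omega(u)=u_1u_2$. By Corollary 3.5, $\bar X$ is a local minimizer exactly when $z>0$.

*Reduction to PosSLP.* If $\bar X=0$, then $\nabla f(\bar X)\succ0$ and the answer is yes. Otherwise, a rational congruence of the variable brings the data to the form

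$$\bar X=\operatorname{diag}(A_0,0),\qquad\nabla f(\bar X)=\operatorname{diag}(0,Z_0),\qquad A_0\succ0,\quad Z_0\succ0,$$

where the second block may be empty. Near $\bar X$ we use the coordinates

$$X=\begin{pmatrix}A&AG\\G^\top A&G^\top AG+S\end{pmatrix},$$

in which feasibility means $S\succeq0$. The gradient of $f$ with respect to $S$ is positive definite near $\bar X$. We may therefore set $S=0$ when testing local optimality.

The difference $f(X)-f(\bar X)$ then becomes a polynomial $\varphi$ of degree at most $6$ in $(A-A_0,G)$. It has no constant or linear terms, and its terms of degree two are

$$f^{(2)}\begin{pmatrix}A-A_0&A_0G\\G^\top A_0&0\end{pmatrix}+\langle Z_0,G^\top A_0G\rangle.$$

Since only one square is subtracted, this form is positive definite on a rational hyperplane that can be read off from $\theta$. Choose rational linear coordinates $(t,y)$ in which this hyperplane is $\{t=0\}$. Then $\varphi_{yy}(0,0)\succ0$.

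For small $t$, the function $\varphi(t,\cdot)$ has a unique minimizer $y(t)$ on a fixed small ball, and $y(t)$ is analytic with $y(0)=0$. Thus $\bar X$ is a local minimizer if and only if $g(t):=\varphi(t,y(t))\ge0$ near $0$. By Lemma 2.2, either $g\equiv0$ or $g$ vanishes at $0$ to order at most $d:=2^{\kappa n^2}$.

Define rational functions of $t$ by Newton's iteration

$$y_0:=0,\qquad y_{j+1}:=y_j-\varphi_{yy}(t,y_j)^{-1}\varphi_y(t,y_j).$$

Then $y_j(t)-y(t)=O(t^{2^j})$. For $j:=\kappa n^2+2$ we get

$$h(t):=\varphi(t,y_j(t))+t^{2d}=g(t)+t^{2d}+O(t^{4d}).$$

Hence $h\not\equiv0$, and $\bar X$ is a local minimizer if and only if $h(t)>0$ for all small $t\ne0$.

The function $h$ is computed from $1$ and $t$ by polynomially many arithmetic operations. Gaussian elimination needs no pivoting here, since all pivots are positive at $t=0$. Keep numerators and denominators separately and multiply them at the end. This gives a division-free computation, with a polynomial number $\sigma$ of operations, of a nonzero polynomial $R\in\mathbb Z[t]$ that has the sign of $h$ for small $t\ne0$.

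The absolute values of the coefficients of $R$ sum to at most $2^{2^\sigma}$. Its lowest-order term therefore dominates for $0<|t|\le\eta:=2^{-2^\sigma-1}$. So $\bar X$ is a local minimizer if and only if $R(\eta)>0$ and $R(-\eta)>0$. Computing $\eta$ by repeated squaring and clearing denominators as before turns each test into one PosSLP query. △

For the last result we use PARTITION. Given positive integers $a_1,\dots,a_k$, this problem asks whether $\sum_je_ja_j=0$ for some signs $e_j=\pm1$. It is NP-complete. Under the *exponential time hypothesis* (ETH), it cannot be solved in time $2^{o(k)}$ times a polynomial in the input size [11].

**Theorem 6.2 (two squares).** *The problem $\mathrm{LOC}_2$ is coNP-hard. Up to a factor polynomial in the input size, it can be solved in time $2^{O(n^2)}$, and under ETH it cannot be solved in time $2^{o(n^2)}$.*

**Proof.** The upper bound follows by applying (F2) to the sentence

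$$\exists t\ \forall Y\in S_n:\quad t>0\ \text{ and }\ \big(\|Y^2-\bar X\|^2\ge t\ \text{ or }\ f(Y^2)\ge f(\bar X)\big).$$

Given an instance of PARTITION, put $b:=8\sum_ja_j$. Apply Theorem 3.4 with $r=2$, $s=3$, $M=k$, $p=\lceil\sqrt k\,\rceil$, $n=32p$ and

$$q_j(u)=\big(u_1^2,\ b(u_2^2-u_1^2),\ u_1u_3+a_ju_1u_2\big),\qquad\omega(u)=\tfrac14\big(u_2^2+4u_3^2-u_1^2\big).$$

For $\xi_1\ne0$ we have $T(\xi)=\xi_1^{2^k}(1,x_k,z)$, where

$$x_0=\xi_2/\xi_1,\qquad x_j=b(x_{j-1}^2-1),\qquad z=\sum_{j=1}^ka_jx_{j-1}.$$

If $|x_j|\le2$, then $\big||x_{j-1}|-1\big|\le2/b$, and in particular $|x_{j-1}|\le2$. Backward induction gives

$$|x_k|\le2\ \Longrightarrow\ \Big|z-\sum_{j=1}^ka_j\operatorname{sign}x_{j-1}\Big|\le\tfrac14.\tag{6.1}$$

Suppose that the signs $e_j$ solve the instance. Set $x_k:=0$ and $x_{j-1}:=e_j\sqrt{1+x_j/b}$ for $j=k,\dots,1$. By (6.1) we have $|z|\le\frac14$, so $\omega(T(1,x_0))<0$. By Corollary 3.5(i), $\bar X$ is not a local minimizer.

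Suppose that the instance has no solution. Then (6.1) shows that $|x_k|>2$ or $|z|\ge\frac34$. Hence $u=T(\xi)$ satisfies $u_2^2+4u_3^2\ge2u_1^2$ whenever $\xi_1\ne0$. The same inequality holds when $\xi_1=0\ne\xi_2$, since then $u_1=0\ne u_2$. For all $\xi\ne0$ we thus have

$$\omega(u)\ge\tfrac1{12}\big(u_1^2+u_2^2+4u_3^2\big)>\tfrac1{16}|u|^2.$$

By Corollary 3.5(ii), $\bar X$ is a local minimizer.

This is a polynomial-time reduction from the complement of PARTITION with $n^2=O(k)$. Both hardness assertions follow. △

## References

[1] Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput., **38** 1987–2006 (2009)

[2] Anandkumar, A., Ge, R.: Efficient approaches for escaping higher order saddle points in non-convex optimization. Proc. 29th Conference on Learning Theory, 81–102 (2016)

[3] Balaji, N., Clemente, L., Nosan, K., Shirmohammadi, M., Worrell, J.: Multiplicity problems on algebraic series and context-free grammars. Proc. 38th ACM/IEEE Symposium on Logic in Computer Science (2023)

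[4] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

[5] Contesse, L.: Une caractérisation complète des minima locaux en programmation quadratique. Numer. Math., **34** 315–332 (1980)

[6] Cui, Y., Chang, T.-H., Hong, M., Pang, J.-S.: A study of piecewise linear-quadratic programs. J. Optim. Theory Appl., **186** 523–553 (2020)

[7] Dinh, N., Mordukhovich, B.S., Nghia, T.T.A.: Qualification and optimality conditions for DC programs with infinite constraints. Acta Math. Vietnam., **34** 125–155 (2009)

[8] Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput., **39** 2531–2597 (2010)

[9] Fawzi, H., Safey El Din, M.: A lower bound on the positive semidefinite rank of convex bodies. SIAM J. Appl. Algebra Geom., **2** 126–139 (2018)

[10] Higham, N.J.: Functions of Matrices: Theory and Computation. SIAM, Philadelphia (2008)

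[11] Jansen, K., Land, F., Land, K.: Bounding the running time of algorithms for scheduling and packing problems. SIAM J. Discrete Math., **30** 343–366 (2016)

[12] Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hungar., **38** 213–221 (1999)

[13] Majthay, A.: Optimality conditions for quadratic programming. Math. Prog., **1** 359–365 (1971)

[14] Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Prog., **39** 117–129 (1987)

[15] Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim., **1** 15–22 (1991)

[16] Pataki, G., Touzov, A.: How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041 (2021)

[17] Shapiro, A.: First and second order analysis of nonlinear semidefinite programs. Math. Prog., **77** 301–320 (1997)

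[18] Solernó, P.: Effective Łojasiewicz inequalities in semialgebraic geometry. Appl. Algebra Engrg. Comm. Comput., **2** 1–14 (1991)

[19] Strassen, V.: Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math., **375/376** 406–443 (1987)

[20] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim., **10** 1228–1248 (2000)

[21] Tarasov, S.P., Vyalyi, M.N.: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math., **156** 2070–2078 (2008)

[22] The computational landscape of constrained cubic regularization and quadratic programming. Preprint, arXiv:2612.28880 (2026)
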